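\documentclass[11pt]{amsart}
\usepackage{enumerate,amsmath,amssymb}

\DeclareMathOperator{\support}{supp}
\DeclareMathOperator{\Card}{Card}
\DeclareMathOperator{\trace}{Trace}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{setass}{Set of Assumptions}
\newtheorem{problem}{Problem}

\title[Optimal Designs on Random Point Clouds]{D-Optimal Designs on Random Point Clouds Are Not Sparse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

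\begin{abstract}
A D-optimal design for polynomial regression of degree $n$ in $d$ variables has at least $N=\binom{n+d}{d}$ support points, and can be chosen with at most $D=\binom{2n+d}{d}\sim 2^dN$ of them. We determine where the support size falls when the design space is a cloud of $\lambda N$ random points in a convex body. If $n\to\infty$ and then $\lambda\to\infty$, it is asymptotic to the upper bound $D$, and the support points are distributed according to the pluripotential equilibrium measure, whatever the sampling density. The lower estimate on the support holds for every design on the cloud whose loss of efficiency is below a fixed negative power of $\lambda$. Hence these optimal designs cannot be compressed, even approximately.
\end{abstract}

\keywords{optimal design, random point cloud, Carath\'eodory--Tchakaloff compression, Bergman function}

\maketitle

\section{Introduction}
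\subsection{Optimal designs and the size of their support}
Let $\Pol_n$ be the space of real polynomials of total degree at most $n\geq1$ in $d$ variables, and set
$$N:=\dim\Pol_n,\qquad D:=\dim\Pol_{2n}.$$
For a compactly supported positive measure $\mu$ on $\reals^d$, let $G(\mu)$ be the Gram (or information) matrix of a fixed basis of $\Pol_n$ in $L^2(\mu)$. When $G(\mu)$ is invertible, we write $K(x,y;\mu)$ for the reproducing kernel of $\Pol_n$ in $L^2(\mu)$ and $B(x;\mu):=K(x,x;\mu)$ for the \emph{Bergman function}. We will use the standard identities
\begin{align}
&B(x;\mu)=\max_{p\in\Pol_n\setminus\{0\}}\frac{p(x)^2}{\int p^2d\mu}=\max_{p\in\Pol_n}\Big(2p(x)-\int p^2d\mu\Big),\label{extremal}\\
&\int B(x;\mu)\,d\nu(x)=\trace\big(G(\mu)^{-1}G(\nu)\big).\label{traceid}
\end{align}
In particular $B(x;\mu)$ decreases as $\mu$ increases, and $\mu(\{x\})B(x;\mu)\leq1$.

A \emph{design} on a finite set $X=\{x_1,\dots,x_M\}$ is a probability measure $\nu=\sum_iw_i\delta_{x_i}$. Assume that no nonzero element of $\Pol_n$ vanishes on $X$. A design $\nu^*$ is \emph{D-optimal} if it maximizes $\det G$ among the designs on $X$, and the \emph{efficiency} of any other design is
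$$\eff(\nu):=\big(\det G(\nu)/\det G(\nu^*)\big)^{1/N}.$$
By the Kiefer--Wolfowitz Theorem \cite{KW},
\begin{equation}\label{KW}
B(\cdot;\nu^*)\leq N\text{ on }X,\qquad B(\cdot;\nu^*)=N\text{ on }\support\nu^*,
\end{equation}
so no optimal weight exceeds $1/N$.

An optimal design has at least $N$ support points. Since $G(\nu)$ depends only on the moments of $\nu$ up to degree $2n$, the theorems of Carath\'eodory and Tchakaloff provide one with at most $D$ points \cite{Tc,Pu}. Algorithms performing this reduction are known as Carath\'eodory--Tchakaloff compression, see \cite{BPV}. The support size is the number of distinct experimental settings, and for large $n$ the two bounds differ by the factor $2^d$.

Piazzon \cite{Pi} computes optimal designs to machine precision by a log-determinant gradient flow, and compares the support sizes he finds with the interval $[N,D]$. He obtains $25\in[15,45]$ on a Chebyshev--Lobatto grid and, after compression, $10\in[6,15]$ on a polar mesh of the disk. Commenting on the latter, he suggests that sparsity is an intrinsic feature of optimal designs. On the other hand, for $1600$ uniform random points in a square and $n=10$ he finds $171\in[66,231]$. This leads us to the following question.

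\begin{problem}\label{P1}
Let $X$ be a dense random point cloud in a convex body, and let $n$ be large. Where in $[N,D]$ does the support size of the D-optimal design on $X$ lie?
\end{problem}

We are not aware of an earlier treatment of Problem \ref{P1}, and the nearest results point in both directions. On a whole interval the optimal design has exactly $N$ points \cite{Pu}. On the square, Huang \cite{Hu} shows that $N+o(N)$ freely placed weighted nodes reproduce a given regular $L^2$ norm on $\Pol_n$ up to a factor $1+o(1)$. For other centrally symmetric bodies he bounds the necessary redundancy by packing densities. At the opposite end, there are specially constructed moment sequences requiring nearly $D$ atoms when the number of variables is large \cite{DK}. For the linear model, the minimal ellipsoid of a convex body that is typical in the sense of Baire has the largest number of contact points that Carath\'eodory's Theorem can require \cite{Gr}. The weak convergence of optimal designs of a fixed compact set to its equilibrium measure \cite{BBLW} gives no information on the number of atoms.

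Positive cubature rules for a \emph{prescribed} measure can be extracted from large random samples \cite{Ha,NSU}. If the sample has a density, general position forces an exact rule of degree $2n$ for a fixed absolutely continuous measure to have $D$ nodes. This argument does not apply to Problem \ref{P1}, since the moments of $\nu^*$ are selected by the cloud. By \eqref{KW} they always lie on a proper face of the moment polytope of $X$, and we have to find the dimension of that face.

\subsection{Our contribution}
We show that the answer to Problem \ref{P1} is the upper endpoint. If $X$ consists of about $\lambda N$ independent points, then
$$\frac{\Card\support\nu^*}{D}\longrightarrow1\quad\text{in probability, as }n\to\infty\text{ and then }\lambda\to\infty.$$
This holds in every dimension, for every convex body, and for every sampling density that is locally bounded above and below in the interior. Theorem \ref{thm:main} gives a local version, which also covers nearly optimal designs.

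The proof has three steps, all carried out in a small interior cube $Q$. First, in Subsection \ref{sub:average}, we replace the points of $X$ in $Q$ by a continuous density. We show that the resulting Bergman function is asymptotically deterministic in $Q$ and does not oscillate at the scale $1/n$.

Second, in Subsections \ref{sub:comparison} and \ref{sub:gap}, we use this fact to build an approximate solution of \eqref{KW}. Comparing $\nu^*$ with it, we find that $\nu^*$ nearly annihilates all the oscillations that polynomials of degree $2n$ can produce in $Q$. The error is exponentially small in $\lambda$.

Lastly, in Section \ref{sec:count}, we show that such a cancellation with too few atoms forces a fixed proportion of the atoms into a very small set determined by the other ones. This is too unlikely to happen for any of the $\lambda^{O(N)}$ possible supports.

\section{Optimal designs on random point clouds}
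\subsection{Well-posedness}
We work throughout under the following hypotheses.

\begin{setass}\label{H}
The set $\Omega\subset\reals^d$ is compact and convex, with nonempty interior. The probability density $\varrho$ on $\Omega$ is bounded above and away from zero on each compact subset of $\inte\Omega$. The points of $X=\{x_1,\dots,x_M\}$ are independent with density $\varrho$, where $M=M(n)\geq N$ and $M/N\to\lambda\in[2,\infty)$ as $n\to\infty$.
\end{setass}

\begin{proposition}[Almost sure well-posedness]\label{prop:generic}
Almost surely the D-optimal design $\nu^*$ on $X$ is unique, and $\Card\support\nu^*\leq D-1$.
\end{proposition}
\begin{proof}
Almost surely any $N$ points of $X$ are unisolvent for $\Pol_n$, and any $k\leq D$ of them give linearly independent evaluations on $\Pol_{2n}$. By strict concavity of $\log\det$, all optimal designs share their moments on $\Pol_{2n}$, and hence their Bergman function $B$. By \eqref{KW} they are supported in the zero set of $N-B\in\Pol_{2n}\setminus\{0\}$. This set contains at most $D-1$ points of $X$, and the weights at these points are determined by the moments.
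\end{proof}

\subsection{The main result}
For $x\in\inte\Omega$, let $\mathcal I_x$ be the set of vectors $y\in\reals^d$ for which some (possibly degenerate) ellipse
\begin{equation}\label{ellipse}
\vartheta\mapsto x+v(\cos\vartheta-1)+y\sin\vartheta,\qquad v\in\reals^d,
\end{equation}
lies in $\Omega$. Let $A_x:=\{\xi:\xi\cdot y\leq1\ \forall y\in\mathcal I_x\}$ be its polar. Burns, Levenberg, Ma'u and R\'ev\'esz \cite[Thm.~1.1, Prop.~3.3, Thm.~4.1]{BLMR} proved that these are symmetric convex bodies depending continuously on $x$, and that the pluripotential equilibrium measure of $\Omega$, normalized to have mass one, is
\begin{equation}\label{equilibrium}
d\mu_\Omega=\frac{d!}{(2\pi)^d}\,|A_x|\,dx\quad\text{on }\inte\Omega,\qquad\mu_\Omega(\partial\Omega)=0.
\end{equation}
Here $|\cdot|$ denotes volume. We need nothing else from pluripotential theory.

We say that an event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$, with $\lambda$ fixed.

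\begin{theorem}[Incompressibility of efficient designs]\label{thm:main}
Let $U\subset\reals^d$ be open and let $\eta>0$. There exist $a,\lambda_0>0$, depending only on $\Omega,\varrho,U,\eta$, such that the following holds whenever $\lambda\geq\lambda_0$. With high probability, every design $\nu$ on $X$ with $\eff(\nu)\geq1-\lambda^{-a}$ satisfies
$$\Card(U\cap\support\nu)\geq(\mu_\Omega(U)-\eta)\,D.$$
In particular, taking $U=\reals^d$, every such design has at least $(1-\eta)D$ support points.
\end{theorem}

\begin{corollary}[Solution of Problem \ref{P1}]\label{cor:main}
Let $\eta>0$ and let $U$ be a Borel set with $\mu_\Omega(\partial U)=0$. If $\lambda$ is large enough, then with high probability
$$(1-\eta)D\leq\Card\support\nu^*<D,\qquad\Big|\frac{\Card(U\cap\support\nu^*)}{D}-\mu_\Omega(U)\Big|\leq\eta.$$
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} to $\reals^d$, to the interior of $U$ and to its exterior, and use Proposition \ref{prop:generic}.
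\end{proof}

\begin{remark}
A requirement of high efficiency is necessary in Theorem \ref{thm:main}. By the Cauchy--Binet formula, the uniform measure on the best $N$ points of $X$ always has efficiency at least $(N!/N^N)^{1/N}>1/e$.
\end{remark}

\subsection{Localization and two auxiliary constructions}
Fix $\theta\in(0,1)$. We call a cube $Q=q+[-r,r]^d$ \emph{admissible} if
$$2Q:=q+[-2r,2r]^d\subset\inte\Omega\qquad\text{and}\qquad\theta(\Omega-Q)\subset\Omega-q.$$
By convexity, all small enough cubes centered in a given compact subset of $\inte\Omega$ are admissible. Until the final step of the proof we fix an admissible cube $Q$ and set
$$\Sigma:=2\theta\inte A_q.$$
\emph{The positive constants $c,C$ may depend on $\Omega,\varrho,\theta,Q$ and on the fixed auxiliary data introduced below, but never on $n$ or $\lambda$.} All estimates are meant for $n$ large, depending on $\lambda$. The symbol $o_P(1)$ denotes a random quantity, independent of any choice of design, that tends to $0$ in probability.

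We first show that polynomials of degree $n$ produce all the frequencies of $\Sigma/2$ at the scale $1/n$. For centrally symmetric bodies, similar wave packets are built from ridge Chebyshev polynomials in \cite[Thm.~2.6]{Hu}. We use instead the classical lift of a simplex to a sphere.

\begin{proposition}[Polynomial wave packets]\label{prop:packets}
Let $\xi\in\theta\inte A_q$. For each small enough $\kappa>0$ there are complex polynomials $p_n$ of degree at most $n$ such that
\begin{align}
&|p_n(u)|\leq C(1+n|u|)^{-d-1}&&\forall u\in\Omega-Q,\label{decay}\\
&p_n(t/n)\to e^{i\xi\cdot t}\phi(t)&&\forall t\in\reals^d,\label{profile}
\end{align}
where $\phi(t):=\prod_{i=1}^d\big(\sin(\kappa t_i)/(\kappa t_i)\big)^{d+1}$.
\end{proposition}
\begin{proof}
We may assume $q=0$.

\emph{Step 1: elementary frequencies.} Let $\ell_0,\dots,\ell_k$ be affine functions that are nonnegative on $\Omega$ and positive at $0$, with $\sum_j\ell_j\equiv1$. Then $s:=(\sqrt{\ell_0},\dots,\sqrt{\ell_k})$ maps $\Omega$ into the unit sphere. Let $e:=s(0)$, let $e'$ be a unit vector orthogonal to $e$, and call $\zeta:=2\nabla(e'\cdot s)(0)$ an \emph{elementary frequency}. For integers $m\geq0$ with $m/n\to\tau$, and $l:=\lfloor\sqrt n\rfloor$, put
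$$P(u):=\frac12\sum_{\epsilon\in\{\pm1\}^{k+1}}\big((e+ie')\cdot\epsilon s(u)\big)^{2m}\big(e\cdot\epsilon s(u)\big)^{2l},$$
where $\epsilon s:=(\epsilon_js_j)_j$. The sum is even in each $s_j$, so $P$ is a polynomial in $u$ of degree at most $m+l$. Moreover $|P|\leq2^k$ on $\Omega$.

If $\epsilon\neq\pm(1,\dots,1)$, then $|e\cdot\epsilon e|<1$ and the corresponding term tends to $0$ at $u=t/n$. For the other two terms we use
$$e\cdot s(t/n)=1+O(n^{-2}),\qquad e'\cdot s(t/n)=\frac{\zeta\cdot t}{2n}+O(n^{-2}).$$
It follows that $P(t/n)\to\exp(i\tau\zeta\cdot t)$.

\emph{Step 2: the convex hull of the elementary frequencies contains $\inte A_0$.} Comparing support functions, it suffices to find, for each $y\in\partial\mathcal I_0$, an elementary $\zeta$ with $\zeta\cdot y=1$.

Let $\mathcal C\subset\Omega$ be an ellipse \eqref{ellipse} for $x=0$ and this $y$. As in \cite[Prop.~3.2]{BLMR}, no translate $\mathcal C+w$ lies in $\inte\Omega$. Otherwise the ellipse $\mathcal C(\vartheta)+\frac12(1-\cos\vartheta)w$ would lie there too, and $y$ would be interior to $\mathcal I_0$. By separation, $0$ is therefore a convex combination of outer unit normals to $\Omega$ at points of $\mathcal C$. Suitably scaled, the corresponding supporting affine functions $\ell_j$ are as in Step 1, and each vanishes somewhere on $\mathcal C$.

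Thus $\ell_j(\mathcal C(\vartheta))=a_j(1+\cos(\vartheta-\vartheta_j))$, and averaging in $\vartheta$ gives $\sum_ja_j=1$. Consequently
$$|2\partial_ys(0)|^2=\sum_j\frac{(\partial_y\ell_j)^2}{\ell_j(0)}=\sum_j\big(2a_j-\ell_j(0)\big)=1.$$
The vector $e':=2\partial_ys(0)$ is orthogonal to $e$ and gives $\zeta\cdot y=1$.

\emph{Step 3: localization.} Write $\xi/\theta=\sum_j\tau_j\zeta_j$ with $\zeta_j$ elementary, $\tau_j\geq0$ and $\sum_j\tau_j<1$. Multiplying polynomials from Step 1, we get $P_n$ of degree at most $(1-c)n$, uniformly bounded on $\Omega$, with $P_n(\theta t/n)\to e^{i\xi\cdot t}$. Let $L:=\diam\Omega$, let $j$ be odd with $j/n\to\kappa L$, and set
\begin{equation}\label{localizer}
\Lambda_n(u):=\prod_{i=1}^d\Big(\frac{\sin(j\arcsin(u_i/L))}{j\,u_i/L}\Big)^{d+1}.
\end{equation}
This is a polynomial of degree at most $d(d+1)j$. It satisfies \eqref{decay}, $\Lambda_n(0)=1$ and $\Lambda_n(t/n)\to\phi(t)$. Since $Q$ is admissible, $p_n(u):=P_n(\theta u)\Lambda_n(u)$ has the required properties for small $\kappa$.
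\end{proof}

Next we need a smoothing kernel whose integrals are controlled by any mesh of width comparable to $1/n$. The argument is the usual one for Marcinkiewicz--Zygmund inequalities, see e.g.\ \cite{MNW}, applied to a Gaussian weight.

\begin{proposition}[Gaussian smoothing]\label{prop:gauss}
There are probability densities $\gamma_n$ supported in $[-r,r]^d$ and converging weakly to $\delta_0$, and a mesh width $h=c/n$, such that the following holds for all $x_0\in Q$ and $P\in\Pol_{2n}$.
\begin{enumerate}[i)]
\item If every point of $2Q$ is within $\ell^\infty$ distance $h$ of a point where $P\geq0$, then $\int P(x)\gamma_n(x-x_0)\,dx\geq0$.
\item The function $f:=1_Q*\gamma_n$ is log-concave, $f\leq1$, and $f\geq2^{-d}$ on $Q$. Moreover $|P(x_0)|\leq Cn^d\int|P|f\,dx$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Gamma$ be the centered Gaussian density with covariance $(Ln)^{-1}I$, where $L$ is a large constant. Every $P\in\Pol_{2n}$ satisfies
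$$\|P\|_{L^2(\Gamma)}\leq3^{2n}\|P\|_{L^1(\Gamma)},\qquad\|\partial_iP\|_{L^1(\Gamma)}\leq Cn\|P\|_{L^1(\Gamma)}.$$
The first bound follows from H\"older's inequality and the hypercontractive estimate $\|P\|_{L^4}\leq3^{(\deg P)/2}\|P\|_{L^2}$, see \cite[Ch.~5]{Ja}. The second is a rescaling of Freud's inequality $\|P'\|_{L^1}\leq C\sqrt{\deg P}\,\|P\|_{L^1}$ for the standard Gaussian measure on $\reals$, see \cite[Thm.~1]{EI}.

By the first bound and the Cauchy--Schwarz inequality, we can fix $L$ so that $[-r,r]^d$ carries at least half of $\int|P|\Gamma$ for every $P\in\Pol_{2n}$. Let $\gamma_n$ be the normalized restriction of $\Gamma$ to this cube.

For $h\leq1/n$ put $P^\#(x):=\max_{|y-x|_\infty\leq h}|P(y)-P(x)|$. The embedding $W^{d,1}\subset L^\infty$ on a cube, applied to $\nabla P$, gives
$$P^\#(x)\leq C\sum_{1\leq|\alpha|\leq d+1}h^{|\alpha|-d}\int_{|y-x|_\infty\leq h}|\partial^\alpha P(y)|\,dy.$$
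We have $\Gamma(x)\leq C\Gamma(y)$ when $x\in[-r,r]^d$ and $|y-x|_\infty\leq1/n$. Hence $\int P^\#\gamma_n\leq Cnh\int|P|\gamma_n$. Taking $h=c/n$ with $c$ small and translating, we get
\begin{equation}\label{oscillation}
\int P^\#(x)\gamma_n(x-x_0)\,dx\leq\frac12\int|P(x)|\gamma_n(x-x_0)\,dx.
\end{equation}
Under the hypothesis of \emph{i)} we have $P\geq|P|-2P^\#$ on $2Q$, so \eqref{oscillation} proves \emph{i)}.

The function $f$ is a convolution of log-concave functions, and its lower bound on $Q$ holds because $\gamma_n$ is even in each variable. Integrating \eqref{oscillation} over $x_0\in Q$ gives $\int(|P|+P^\#)f\leq\frac32\int|P|f$. Finally, for each $x_0\in Q$ we have $|P|+P^\#\geq|P(x_0)|$ on a subset of $Q$ of volume at least $h^d$. This proves \emph{ii)}.
\end{proof}

\section{Local structure of efficient designs}
\subsection{Self-averaging of the Bergman function}\label{sub:average}
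For a finite set $Y\subset\Omega$ let
$$\sigma_Y:=f\,dx+\frac1N\sum_{z\in Y}\delta_z,\qquad\beta_Y:=\frac{B(\cdot;\sigma_Y)}N.$$
By Proposition \ref{prop:gauss} and \eqref{extremal}, we have $0\leq\beta_Y\leq C$ on $Q$. From now on
$$Z:=X\setminus Q.$$

\begin{proposition}[Deterministic limit]\label{prop:average}
Every sequence of degrees tending to infinity has a subsequence along which
$$\Ex\int_Q|\beta_Z-b|\,dx\to0$$
for a non-random measurable function $b$ with $c\leq b\leq C$ on $Q$. These two constants do not depend on the subsequence.
\end{proposition}
\begin{proof}
\emph{Step 1: the effect of one point.} Let $z\in\Omega\setminus Y$ and $\psi:=K(\cdot,z;\sigma_Y)/\sqrt{B(z;\sigma_Y)}$, a unit vector of $L^2(\sigma_Y)$. The Sherman--Morrison formula gives
$$0\leq\beta_Y-\beta_{Y\cup\{z\}}=\frac1N\,\frac{K(\cdot,z;\sigma_Y)^2}{N+B(z;\sigma_Y)}\leq\frac{\psi^2}N.$$
In particular
\begin{equation}\label{onepoint}
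\|\beta_Y-\beta_{Y\cup\{z\}}\|_{L^1(Q)}\leq2^d/N.
\end{equation}
The polynomials $y\mapsto(y_i-z_i)\psi(y)$ lie in $\Pol_{n+1}$ and have norm at most $\diam\Omega$. By the reproducing property they are orthogonal to $\Pol_{n-1}$. Let $N\Delta_Y$ be the sum of the squares of an orthonormal basis of $\Pol_{n+1}\ominus\Pol_{n-1}$ in $L^2(\sigma_Y)$. Then
\begin{equation}\label{farpoint}
\beta_Y(y)-\beta_{Y\cup\{z\}}(y)\leq\frac{C\Delta_Y(y)}{|y-z|^2},\qquad\int_Q\Delta_Y\,dy\leq\frac Cn.
\end{equation}
Note that $\Delta_Y$ does not depend on $z$.

\emph{Step 2: the variance.} The following estimate is a martingale version of the Margulis--Talagrand inequality, cf.\ \cite{Ta,EKLM}. Fix $y\in Q$ with $\dist(y,\partial Q)\geq s>0$. Let $F:=\beta_Z(y)$, a bounded symmetric function of $x_1,\dots,x_M$. Let $F_k$ and $\Delta_k$ be the values of $\beta_Y(y)$ and $\Delta_Y(y)$ for $Y=Z\setminus\{x_k\}$. They do not depend on $x_k$, and $0\leq F_k-F\leq Cs^{-2}\Delta_k$ by \eqref{farpoint}.

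Write $\Ex_k$ for the expectation given $x_1,\dots,x_k$, and set $v_k:=\Ex_{k-1}(\Ex_kF-\Ex_{k-1}F)^2$, so that $\Var F=\sum_k\Ex v_k$. Since $\Ex_kF_k=\Ex_{k-1}F_k$, the quantity $v_k$ is the conditional variance of $\Ex_k(F_k-F)$. Therefore
$$v_k\leq Cs^{-2}\,\Ex_{k-1}\Delta_k\;\Ex_{k-1}(F_k-F).$$
On the other hand, given $x_1,\dots,x_{k-1}$, the spaces of centered functions of a single variable $x_j$, for $j=k,\dots,M$, are mutually orthogonal. By symmetry, the projection of $F$ on each of them has squared norm $v_k$. Bessel's inequality gives $v_k\leq C/(M-k+1)$.

We take the geometric mean of the two bounds, apply the Cauchy--Schwarz inequality, and sum over $k$. This yields
$$\Var F\leq Cs^{-1}\big(M\,\Ex\Delta_1\,\Ex(F_1-F)\big)^{1/2}.$$
By \eqref{onepoint} and \eqref{farpoint}, the integral of the right hand side in $y$ is at most $Cs^{-1}\sqrt{\lambda/n}$. Since $s$ is arbitrary and $\beta_Z$ is bounded on $Q$, we obtain
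$$\Ex\|\beta_Z-b_n\|_{L^1(Q)}\to0,\qquad\text{where }b_n:=\Ex\beta_Z.$$

\emph{Step 3: compactness of the means.} Let $x_0\in Q$, $0<\delta<1/2$ and $H(x):=x_0+(1-\delta)(x-x_0)$. This map sends each of $Q$ and $\Omega$ into itself. By log-concavity $f\circ H\geq2^{-d\delta}f$, so $H_*\sigma_Z\leq(1+C\delta)\sigma_{H(Z)}$. Since $\Pol_n$ is affinely invariant,
$$\beta_{H(Z)}\circ H\leq(1+C\delta)\beta_Z.$$
The $L^1$ distance between $\varrho1_{\Omega\setminus Q}$ and its push-forward under $H$ is at most some $\omega(\delta)$, independent of $x_0$, with $\omega(\delta)\to0$ as $\delta\to0$. Coupling the $M$ trials one by one, we can realize the laws of $Z$ and $H(Z)$ so that the two sets differ on average by at most $2M\omega(\delta)$ points. By \eqref{onepoint}, $\|\Ex\beta_{H(Z)}-b_n\|_{L^1(Q)}\leq C\lambda\omega(\delta)$.

Hence the positive part of $b_n\circ H-b_n$ has integral at most $C(\delta+\lambda\omega(\delta))$ over $Q$. A change of variables gives $\int_Qb_n\circ H\geq\int_Qb_n-C\delta$, and so
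$$\|b_n\circ H-b_n\|_{L^1(Q)}\leq C(\delta+\lambda\omega(\delta)).$$
The maps $H$ with centers $x_0$ and $q$ differ by the translation $\delta(x_0-q)$, which can be any vector of $[-\delta r,\delta r]^d$. Thus the bounded functions $b_n1_Q$ are equicontinuous under translations in $L^1$. By the Kolmogorov--Riesz Theorem, a subsequence converges in $L^1(Q)$ to some $b\leq C$.

\emph{Step 4: the lower bound.} Take $\Lambda_n\in\Pol_n$ as in \eqref{localizer}, with a fixed small $\kappa$. If $x\in Q$ and $\dist(x,\partial Q)=s>0$, then
$$\int\Lambda_n(y-x)^2d\sigma_Z(y)\leq Cn^{-d}+C\lambda(ns)^{-2d-2}.$$
By \eqref{extremal}, $\liminf_nb_n(x)\geq c$. Hence $b\geq c$ almost everywhere.
\end{proof}

In the rest of this section $n$ runs along such a subsequence, and $b$ is extended by zero outside $Q$.

\subsection{A comparison measure}\label{sub:comparison}
We define
$$\sigma:=(b*\gamma_n)\,dx+\sum_{z\in Z}v_z\delta_z,$$
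where the weights minimize the design energy of \cite{Pi},
$$-\frac1N\log\det G(\sigma)+\sum_{z\in Z}v_z,\qquad\text{subject to }v_z\geq e^{-\lambda}/N.$$
This function is convex and coercive. We select the minimizer of least Euclidean norm, so that \emph{$\sigma$ depends on the cloud only through $Z$}.

\begin{proposition}[Approximate optimality of $\sigma$]\label{prop:sigma}
We have $B(z;\sigma)\leq N$ and $v_z\leq1/N$ for all $z\in Z$, and $B(\cdot;\sigma)\leq CN$ on $Q$. Moreover
\begin{equation}\label{sigmaprop}
\frac1N\sum_{x_i\in Q}\Big|\frac{B(x_i;\sigma)}N-1\Big|=o_P(1),\qquad\sigma(\Omega)\leq1+\lambda e^{-\lambda}+o_P(1).
\end{equation}
\end{proposition}
\begin{proof}
The Karush--Kuhn--Tucker conditions read $B(z;\sigma)\leq N$, with equality when $v_z>e^{-\lambda}/N$. Since $v_zB(z;\sigma)\leq1$, we get $v_z\leq1/N$. The bound on $Q$ follows from $\sigma\geq cf\,dx$. We claim that
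\begin{equation}\label{flatB}
\Ex\int_Q\Big|\frac{B(x;\sigma)}N-1\Big|\,dx\to0.
\end{equation}

Write $\sigma=u\sigma_Z$. The function $u$ lies between two positive bounds independent of $n$ and $Z$. On $Q$ it equals $(b*\gamma_n)/f$, which tends to $b$ in $L^1(Q)$. For $\tau=\sigma$ or $\tau=\sigma_Z$, consider the probability measure
$$d\pi(x,y):=N^{-1}K(x,y;\tau)^2\,d\tau(x)\,d\tau(y).$$
Its marginals, restricted to $Q$, are at most $C\,dx$. Let $\Pi$ be the orthogonal projection of $L^2(\tau)$ onto $\Pol_n$. We use a standard commutator estimate, cf.\ \cite{BO}:
$$\int|x-y|^2d\pi=\frac2N\sum_{i=1}^d\|(I-\Pi)x_i\Pi\|_{\rm HS}^2\leq\frac Cn.$$
Here $x_i$ denotes multiplication by the $i$-th coordinate. The inequality holds because each operator has bounded norm and rank at most $\dim\Pol_n-\dim\Pol_{n-1}$.

It follows that $\pi(Q\times Q^c)\to0$. For any Lipschitz function $g$ it also follows that
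$$\int_{Q\times Q}|u(x)-u(y)|\,d\pi\leq C\|u-g\|_{L^1(Q)}+o(1).$$
Choosing $g$ close to $b$ in $L^1(Q)$, we conclude that, uniformly in $Z$,
\begin{equation}\label{locality}
\int_{Q\times\Omega}|u(x)-u(y)|\,d\pi\to0.
\end{equation}
Now insert $p=K(\cdot,x;\sigma_Z)/u(x)$ in the last expression of \eqref{extremal}. For $x\in Q$ this gives
$$B(x;\sigma)\geq\frac{B(x;\sigma_Z)}{u(x)}-\frac1{u(x)^2}\int K(x,y;\sigma_Z)^2|u(y)-u(x)|\,d\sigma_Z(y).$$
The same inequality holds with $\sigma$ and $\sigma_Z$ exchanged and $1/u$ in place of $u$. Integrating both over $Q$ and using \eqref{locality}, we get $\|B(\cdot;\sigma)/N-\beta_Z/u\|_{L^1(Q)}\to0$ uniformly in $Z$. Together with Proposition \ref{prop:average}, this proves \eqref{flatB}.

Given $Z$, the points of $X\cap Q$ are independent with density at most $C$, and there are at most $M$ of them. So \eqref{flatB} implies the first part of \eqref{sigmaprop}. For the second, \eqref{traceid} gives
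$$1=\int\frac{B(\cdot;\sigma)}N\,d\sigma\geq\int_Q\frac{B(\cdot;\sigma)}N\,(b*\gamma_n)\,dx+\sum_{v_z>e^{-\lambda}/N}v_z.$$
By \eqref{flatB}, the integral over $Q$ equals $\int_{\reals^d}b*\gamma_n\,dx+o_P(1)$. The atoms omitted from the sum have total mass at most $Me^{-\lambda}/N$.
\end{proof}

For a design $\nu$, let $T_\nu$ be its Gram matrix in an $L^2(\sigma)$-orthonormal basis of $\Pol_n$. For matrices, $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ is the Frobenius norm.

\begin{proposition}[Stability of the information matrix]\label{prop:stability}
There is $c_0>0$, independent of $\lambda$, such that the following holds for every fixed $\eps$ with $e^{-c_0\lambda}\leq\eps\leq1/2$. With high probability, every design $\nu=\sum_iw_i\delta_{x_i}$ with $\eff(\nu)\geq1-\eps^4$ satisfies
\begin{equation}\label{stability}
\sum_i(w_i-1/N)_+\leq4\eps^2,\qquad\|T_\nu-I\|_1\leq C\eps N.
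\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: the optimal design.} Let $T_*:=T_{\nu^*}$. The optimal weights are at most $1/N$, so Proposition \ref{prop:sigma} gives
$$\trace T_*=\int B(\cdot;\sigma)\,d\nu^*\leq N(1+o_P(1)).$$
Divide $2Q$ into congruent cubic cells with side between $h/2$ and $h$, and let $M_0$ be the number of cells containing no point of $X$. Then $\Ex M_0\leq Cn^d(1-cn^{-d})^M\leq CNe^{-c\lambda}$. Moving one point changes $M_0$ by at most one, so $\Var M_0\leq M$ by the Efron--Stein inequality. Thus $M_0/N\leq Ce^{-c\lambda}+o_P(1)$.

Let $\hat\nu$ be $\nu^*$ plus an atom of mass $1/N$ at the center of each empty cell, and let $\hat T$ be its Gram matrix. The polynomial $N-B(\cdot;\hat\nu)$ is nonnegative on $X$ and at these centers. By Proposition \ref{prop:gauss}~\emph{i)}, its integral against $b*\gamma_n$ is nonnegative. Hence
$$\trace\hat T^{-1}=\int B(\cdot;\hat\nu)\,d\sigma\leq N\sigma(\Omega).$$
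The matrix $\hat T-T_*$ has rank at most $M_0$, so the eigenvalues in decreasing order satisfy $t_j(T_*)\geq t_{j+M_0}(\hat T)$. Using $2\sqrt t\geq3-1/t$ for $t>0$, we get
$$2\trace T_*^{1/2}\geq3(N-M_0)-N\sigma(\Omega).$$
Therefore, if $c_0$ is small enough, with high probability
\begin{equation}\label{Tstar}
\|T_*^{1/2}-I\|_2^2\leq(\trace T_*-N)+3M_0+N(\sigma(\Omega)-1)\leq C\eps^4N.
\end{equation}

\emph{Step 2: the weights of an efficient design.} Put $W:=T_*^{-1/2}T_\nu T_*^{-1/2}$. By \eqref{traceid} and \eqref{KW}, $\trace W\leq N$. By the inequality between arithmetic and geometric means, both $\trace W$ and $\trace W^{1/2}$ are at least $(1-\eps^4)N$. Thus
\begin{equation}\label{Wbound}
\|W^{1/2}-I\|_2^2\leq2\eps^4N,
\end{equation}
and $\|W-I\|_1\leq\|W^{1/2}-I\|_2\|W^{1/2}+I\|_2\leq3\eps^2N$.

Let $Y:=\{x_i:w_i>1/N\}$, and let $W_Y$ be the contribution of $\nu|_Y$ to $W$. Since $0\preceq W_Y\preceq W$ and $W_Y$ has rank at most $\Card Y$, we have $\trace W_Y\leq\Card Y+3\eps^2N$. Also, by \eqref{KW},
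$$N\nu(Y)-\trace W_Y=\int_Y\big(N-B(\cdot;\nu^*)\big)\,d\nu\leq N-\trace W\leq\eps^4N.$$
Adding these two estimates proves the first inequality of \eqref{stability}.

\emph{Step 3: its information matrix.} That inequality and Proposition \ref{prop:sigma} give
$$\trace T_\nu=\int B(\cdot;\sigma)\,d\nu\leq N(1+C\eps^2+o_P(1)).$$
By \eqref{Tstar}, \eqref{Wbound} and the Cauchy--Schwarz inequality,
$$\trace T_\nu^{1/2}=\|W^{1/2}T_*^{1/2}\|_1\geq\trace(W^{1/2}T_*^{1/2})\geq N(1-C\eps^2).$$
Hence $\|T_\nu^{1/2}-I\|_2^2\leq C\eps^2N$ with high probability. Factoring $T_\nu-I$ as in Step 2 concludes the proof.
\end{proof}

\subsection{Efficient designs have a spectral gap}\label{sub:gap}
For $F\in L^1(\reals^d)$ we write $F_n(x):=n^dF(nx)$ and $\hat F(\xi):=\int F(t)e^{-i\xi\cdot t}dt$.

\begin{proposition}[Spectral gap]\label{prop:gap}
Let $\hat\Psi\in C_c^\infty(\Sigma)$ and let $\eps$ be as in Proposition \ref{prop:stability}. With high probability, every design $\nu$ with $\eff(\nu)\geq1-\eps^4$ satisfies
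$$\big\|\Psi_n*(\nu|_Q)-\hat\Psi(0)\,b\big\|_{L^1(\reals^d)}\leq C\eps,$$
where $C$ depends on $\Psi$ but not on $\lambda$ or $\eps$.
\end{proposition}
\begin{proof}
Let $\tau:=\nu|_Q-b\,dx$. Since $\Psi_n*b\to\hat\Psi(0)b$ in $L^1$, it suffices to prove
\begin{equation}\label{gapF}
\|F_n*\tau\|_{L^1}\leq C\eps
\end{equation}
for $F=\Psi$. We first prove \eqref{gapF} for $F(t):=e^{-2i\xi\cdot t}\phi(t)^2$, with $\xi$, $\phi$ and $p_n$ as in Proposition \ref{prop:packets}.

Let $Q_n:=\{x\in Q:\dist(x,\partial Q)\geq1/\log n\}$. The part of $Q$ within $2/\log n$ of $\partial Q$ contains $N\,o_P(1)$ points of $X$. By \eqref{stability}, its $|\tau|$-measure is at most $4\eps^2+o_P(1)$. Moreover $\int_{|x|\geq1/\log n}|F_n|\to0$, the mass of $\sigma$ is bounded in $n$, and $b*\gamma_n\to b$ in $L^1$. These facts give
$$\|F_n*\tau\|_{L^1}\leq\int_{Q_n}|F_n*(\nu-\sigma)|\,dx+C\eps^2+o_P(1).$$
In the last integral we may replace $F_n(x-y)$ by $n^dp_n(y-x)^2$. The error is at most
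$$(1+\sigma(\Omega))\int_{n(\Omega-Q)}|p_n(t/n)^2-F(-t)|\,dt,$$
which tends to zero by \eqref{decay}, \eqref{profile} and dominated convergence.

Let $\varphi_1,\dots,\varphi_N$ be a real $L^2(\sigma)$-orthonormal basis of $\Pol_n$ that diagonalizes $T_\nu$, with eigenvalues $t_j$. Then
$$\int p_n(y-x)^2\,d(\nu-\sigma)(y)=\sum_j(t_j-1)\Big(\int p_n(y-x)\varphi_j(y)\,d\sigma(y)\Big)^2.$$
For $x\in Q_n$ and $y\in\Omega$, the bound \eqref{decay} gives
\begin{align*}
&\int|p_n(y'-x)|\,d\sigma(y')\leq Cn^{-d}+C\lambda\Big(\frac{\log n}n\Big)^{d+1}\leq Cn^{-d},\\
&\int_Q|p_n(y-x')|\,dx'\leq Cn^{-d}.
\end{align*}
By Schur's test, $\int_{Q_n}|\int p_n(y-x)\varphi_j(y)\,d\sigma(y)|^2dx\leq Cn^{-2d}$ for each $j$. Altogether
$$\|F_n*\tau\|_{L^1}\leq Cn^{-d}\|T_\nu-I\|_1+C\eps^2+o_P(1),$$
and \eqref{gapF} follows from \eqref{stability}.

Now $\hat F(-2\xi)=\int\phi^2>0$, and $-2\xi$ can be any point of $\Sigma$. By Wiener's local inversion lemma there is $g\in L^1$ with $\hat F\hat g=1$ near that point. A partition of unity on $\support\hat\Psi$ then writes $\Psi$ as a finite sum $\sum_jF^{(j)}*g^{(j)}$, with $F^{(j)}$ of the above form and $g^{(j)}\in L^1$. Young's inequality gives \eqref{gapF} for $\Psi$.
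\end{proof}

\section{Counting the support points}\label{sec:count}
\subsection{Sparse measures with a spectral gap}
The map $x\mapsto nx$ identifies $Q$, up to its boundary, with the torus $\Tor:=\reals^d/(2rn\mathbb Z)^d$, of volume $V:=n^d|Q|$. Fix
$$0<\alpha<|\Sigma|/(2\pi)^d.$$
We choose the following data, independently of $n$ and $\lambda$.
\begin{itemize}
\item A number $\alpha_1>0$ and a finite union of closed cubes $\Sigma_1\subset\Sigma\setminus\{0\}$ with $|\Sigma_1|/(2\pi)^d>\alpha+2\alpha_1$.
\item An even Schwartz function $\Psi$ with $\hat\Psi\in C_c^\infty(\Sigma\setminus\{0\})$ and $\hat\Psi=1$ near $\Sigma_1$.
\item An even Schwartz function $\chi\geq0$ with $\int\chi=1$ and $\chi(0)>0$, whose spectrum is so small that $\support\hat\chi\subset\Sigma$ and $\hat\Psi=1$ on $\Sigma_1+\support\hat\chi$.
\end{itemize}
Let $\mathcal H\subset L^2(\Tor,dt)$ be the space of complex trigonometric polynomials with frequencies in $\Sigma_1$. For large $n$ we have $(\alpha+2\alpha_1)V\leq\dim\mathcal H\leq CV$.

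For $Y\subset\Tor$ with $\Card Y\leq\alpha V$, let $\mathbf P_Y$ be the vector whose entries form an orthonormal basis of $\{P\in\mathcal H:P|_Y=0\}$. Let $\mathcal B_Y:=|\mathbf P_Y|^2$ be the Bergman function of this subspace. Then $\mathcal B_Y\leq(\dim\mathcal H)/V\leq C$ and $\int_\Tor\mathcal B_Y\geq2\alpha_1V$. Hence there is $c_1>0$ such that
\begin{equation}\label{largeset}
|\{\mathcal B_Y\geq\alpha_1\}|\geq c_1V.
\end{equation}
For $R\geq1$ and $u>0$ we define
$$\mathcal E(Y;R,u):=\big\{t\in\Tor:\ \mathcal B_Y(t)\leq u,\ \dist(t,\{\mathcal B_Y\geq\alpha_1\})\leq2R\big\}.$$

\begin{proposition}[The sets $\mathcal E$ are small]\label{prop:remez}
For each $R\geq1$ there are $c,C>0$, independent of $Y$ and $n$, such that $|\mathcal E(Y;R,u)|\leq Cu^cV$ for $0<u\leq1$.
\end{proposition}
\begin{proof}
This is a Cartan type estimate. Let $R':=2R+1$. Using a maximal $1$-separated subset of $\{\mathcal B_Y\geq\alpha_1\}$, we cover $\mathcal E$ by at most $CV$ balls of radius $R'$ whose centers $t_0$ satisfy $\mathcal B_Y(t_0)\geq\alpha_1$.

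For a unit vector $v$, the function $g(z):=\mathcal B_Y(t_0+zv)$ is an exponential sum, bounded by $C$ on $\reals$, with real frequencies of modulus at most $\diam\Sigma$. By Bernstein's inequality its entire extension satisfies $|g(z)|\leq Ce^{C|z|}$. Since $g(0)\geq\alpha_1$, Jensen's formula bounds the number of its zeros $z_j$ in $\{|z|\leq2R'\}$ by a constant $k_0\geq1$.

Write $g=g_1\prod_j(z-z_j)$. The maximum principle on $\{|z|\leq3R'\}$ gives $|g_1|\leq C$ there, and $|g_1(0)|\geq\alpha_1(2R')^{-k_0}$. Harnack's inequality for $\log(C/|g_1|)$ then gives $|g_1|\geq c$ on $\{|z|\leq R'\}$. Thus $\{s\in[0,R']:g(s)\leq u\}$ has length at most $Cu^{1/k_0}$. We conclude by integrating in polar coordinates and summing over the balls.
\end{proof}

\begin{proposition}[Sparsity determines part of the support]\label{prop:hidden}
Let $m$ be a positive measure on $\Tor$ with finite support $S$. Assume that, for some function $\tilde b\geq c$,
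\begin{equation}\label{hypm}
m(\Tor)\leq CV,\qquad\|\Psi*m\|_{L^1(\Tor)}+\|\chi*m-\tilde b\|_{L^1(\Tor)}\leq C\eps V.
\end{equation}
There are $R,C_1,c_2,\eps_0>0$, depending only on these constants and on the data fixed above, such that the following holds. If $\eps\leq\eps_0$ and $\Card S\leq\alpha V$, then there exists $Y\subset S$ with
$$\Card\big((S\setminus Y)\cap\mathcal E(Y;R,C_1\eps)\big)\geq c_2V.$$
\end{proposition}
\begin{proof}
Call $s\in S$ \emph{heavy} if $m_s:=m(\{s\})\geq\sqrt\eps$. Let $J$ be a maximal $R$-separated set of heavy points, with $R$ to be chosen, and put $Y:=S\setminus J$.

\emph{Step 1: many points of $J$ are close to $\{\mathcal B_Y\geq\alpha_1\}$.} Let $\Tor_0$ be the set of points at distance more than $2R$ from $J$. They are at distance more than $R$ from all heavy points, and the other atoms have total mass at most $\alpha V\sqrt\eps$. By \eqref{hypm},
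$$c|\Tor_0|\leq\int_{\Tor_0}\chi*m\,dt+C\eps V\leq CV\Big(\sqrt\eps+\int_{|t|>R}\chi\,dt\Big).$$
For $R$ large and $\eps_0$ small we get $|\Tor_0|\leq c_1V/2$. By \eqref{largeset}, the balls of radius $2R$ centered in $J$ cover a part of $\{\mathcal B_Y\geq\alpha_1\}$ of volume at least $c_1V/2$. Hence at least $2c_2V$ points of $J$ lie within $2R$ of that set, where $c_2:=c_1/(4(4R)^d)$.

\emph{Step 2: $\mathcal B_Y$ is small at most points of $J$.} Let $\tilde\chi$ be the periodization of $\chi$. Since $\chi$ decays rapidly, we may assume $R$ so large that every $R$-separated set $J$ satisfies
$$\sum_{s\in J\setminus\{s'\}}\tilde\chi(s'-s)\leq\frac{\chi(0)}2\quad\forall s'\in J,\qquad\sum_{s\in J}\tilde\chi(t-s)\leq C\quad\forall t\in\Tor.$$
For $s\in J$, all frequencies of $\mathbf P_Y\,\tilde\chi(\cdot-s)$ lie in $\{\hat\Psi=1\}$, so this function has the same integral against $m$ and against $\Psi*m$. Since $\mathbf P_Y$ vanishes on $Y$,
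$$\sum_{s'\in J}m_{s'}\tilde\chi(s'-s)\mathbf P_Y(s')=\int_\Tor\mathbf P_Y(t)\,\tilde\chi(t-s)\,(\Psi*m)(t)\,dt.$$
We isolate the term $s'=s$, take Euclidean norms, and sum over $s\in J$. As $\tilde\chi(0)\geq\chi(0)$ and $|\mathbf P_Y|\leq C$, we obtain
$$\frac{\chi(0)}2\sum_{s\in J}m_s|\mathbf P_Y(s)|\leq C\|\Psi*m\|_{L^1(\Tor)}\leq C\eps V.$$
The points of $J$ are heavy, so $\sum_{s\in J}\sqrt{\mathcal B_Y(s)}\leq C\sqrt\eps\,V$. For $C_1$ large enough, at most $c_2V$ points of $J$ have $\mathcal B_Y>C_1\eps$. Together with Step 1, this proves the statement.
\end{proof}

\subsection{Proof of the main result}
\begin{proposition}[Support in one cube]\label{prop:cube}
There are $a,\lambda_0>0$ such that, if $\lambda\geq\lambda_0$, then with high probability every design $\nu$ with $\eff(\nu)\geq1-\lambda^{-a}$ has more than $\alpha n^d|Q|$ support points in $Q$.
\end{proposition}
\begin{proof}
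No constant depends on the subsequence in Proposition \ref{prop:average}, so it is enough to argue along such a subsequence. Let $\eps:=\lambda^{-a/4}$, with $a$ to be chosen. For $\lambda$ large, depending on $a$, we have
$$e^{-c_0\lambda}\leq\eps\leq\min\{\eps_0,1/2,1/C_1\}.$$

Given $\nu$, let $m$ be the image of $n^d\nu|_Q$ on $\Tor$, and set $\tilde b(nx):=b(x)$. We apply Proposition \ref{prop:gap} to $\Psi$ and $\chi$, then rescale and periodize. With high probability, \eqref{hypm} holds for all designs with $\eff(\nu)\geq1-\eps^4$.

Suppose that one of these designs has at most $\alpha V$ support points in $Q$. By Proposition \ref{prop:hidden}, there is an index set $I\subset\{1,\dots,M\}$ with $\Card I\leq\alpha V$ for which the following event occurs:
\begin{quote}
the points $x_i$, $i\in I$, lie in $Q$, and at least $k:=\lceil c_2V\rceil$ indices $j\notin I$ satisfy $x_j\in Q$ and $nx_j\in\mathcal E(\{nx_i\}_{i\in I};R,C_1\eps)$.
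\end{quote}
Fix $I$ and condition on $(x_i)_{i\in I}$. The set $\mathcal E$ is then fixed. By Proposition \ref{prop:remez}, the remaining points fall in it independently, each with probability at most $C\eps^c$. So the event has probability at most
$$\binom Mk(C\eps^c)^k\leq(C\lambda\eps^c)^k.$$
For large $\lambda$ we have $M\geq\alpha V$, and the number of sets $I$ is at most $(eM/(\alpha V))^{\alpha V}\leq(C\lambda)^{\alpha V}$. The union of these events therefore has probability at most
$$(C\lambda)^{\alpha V}\big(C\lambda^{1-ca/4}\big)^{k}.$$
The constants $c,C,c_2$ depend neither on $a$ nor on $\lambda$. Choose $a$ such that $c_2(ca/4-2)\geq2\alpha+1$. For $\lambda\geq C$ the bound is then at most $\lambda^{-V}$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\mu_\Omega(U)>\eta$. The density in \eqref{equilibrium} is continuous and $\partial\Omega$ carries no mass. We can therefore choose $\theta<1$ and finitely many disjoint admissible cubes $Q_j\subset U$, with centers $q_j$, such that
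$$\theta^{d+1}\sum_j\frac{d!}{(2\pi)^d}\,|A_{q_j}|\,|Q_j|>\mu_\Omega(U)-\eta.$$
Apply Proposition \ref{prop:cube} to each $Q_j$, with $\alpha=\theta(2\theta)^d|A_{q_j}|/(2\pi)^d$, and take the largest of the resulting values of $a$ and $\lambda_0$. With high probability, every design with $\eff(\nu)\geq1-\lambda^{-a}$ has at least
$$\frac{(2n)^d}{d!}\;\theta^{d+1}\sum_j\frac{d!}{(2\pi)^d}\,|A_{q_j}|\,|Q_j|$$
support points in $U$. Since $D\sim(2n)^d/d!$, the theorem follows.
\end{proof}

\section{Comparison with the experiments}
Experiment 2 of \cite{Pi} is an instance of our model, with $d=2$, $n=10$ and $M/N\approx24$. Its $171$ support points amount to about $2.6N$, or $0.74D$. Corollary \ref{cor:main} shows that these ratios approach $4$ and $1$ in our double limit. By Proposition \ref{prop:generic}, exact Carath\'eodory--Tchakaloff compression removes no point from such a design. By Theorem \ref{thm:main}, a compression to efficiency $1-\lambda^{-a}$ saves at most $\eta D$ points, even if it may use the whole cloud. The small supports in Experiments 1 and 4 of \cite{Pi} were obtained on symmetric deterministic meshes, to which the counting argument does not apply.

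Our result is asymptotic, and we have not made $a$ and $\lambda_0$ explicit. It does not cover the Gaussian clouds of \cite[Experiment~5]{Pi}, whose density has unbounded support, nor the regime in which $M\to\infty$ at a fixed degree. We do not know whether $\Card\support\nu^*/D$ has a limit as $n\to\infty$ for each fixed $\lambda$.

\end{document}
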